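# Communication Limits of Near-Optimal Multi-robot Generalized Task Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how much robots must communicate to reach a $(1-\varepsilon)$ fraction of the optimal payoff in the multi-robot generalized assignment problem (MR-GAP). With $n$ robots and tasks, auctions achieve this for linear assignment using $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ bits. We prove that MR-GAP has no such protocol, even with unlimited rounds and unlimited local computation. With one resource and data bounded by an absolute constant, a small fixed $\varepsilon$ requires $n^{1+\Omega(1/\log\log n)}$ bits, and $\varepsilon=(\log n)^{-b}$ requires $n^{2-2/(b+2)-o(1)}$ bits for every fixed $b>0$. With two resources and $O(\log n)$-bit data, a small fixed $\varepsilon$ already requires $n^{2-o(1)}$ bits, nearly the cost of centralizing the whole instance. We also give a protocol, using unrestricted local computation, whose exponent is optimal for one resource and bounded integer data. The worst-case exponent over fixed accuracies and data bounds is exactly $1+\tau$, where $\tau$ is the exponent of Ruzsa–Szemerédi graphs with linear-size matchings. No result relies on a complexity assumption.**

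## I. INTRODUCTION

A team of robots often has to divide tasks under limits on energy, time or payload. In MR-GAP, each robot has a budget, and both the payoff of a task and the resource it consumes depend on the robot. Each robot initially knows only its own data. The team could collect all data in one place, but this takes a quadratic number of bits. A distributed algorithm should find a good assignment with much less.

For linear assignment, where each robot does one task, limited communication costs almost no payoff: auctions come arbitrarily close to the optimum with nearly linear communication [2], [3], [4]. Luo, Chakraborty and Sycara [1] gave an auction for MR-GAP that guarantees half of the optimum when robots solve their knapsack problems exactly. Could a better protocol come as close to the optimum as auctions do for linear assignment? NP-hardness does not answer this question. Robots may have capable solvers and slow radios, and a short exchange of bids might identify a small subproblem that contains a nearly optimal assignment.

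In this paper, we show that no such exchange exists in the worst case. Let $n$ be the number of robots and tasks, and let the goal be a $(1-\varepsilon)$ fraction of the optimum.

- **One resource (Theorem 2).** Even when all data are integers below an absolute constant, a sufficiently small fixed $\varepsilon$ requires $n^{1+\Omega(1/\log\log n)}$ bits. Moreover, no approximation scheme uses $n^{2-\delta}\,\mathrm{poly}(1/\varepsilon)$ bits, for any $\delta>0$.
- **Two resources (Theorem 3).** With $O(\log n)$-bit data, a sufficiently small fixed $\varepsilon$ requires $n^{2-o(1)}$ bits, even when each robot can do only a constant number of tasks.
- **The optimal exponent (Theorem 4).** For one resource and bounded integer data, the worst-case exponent over fixed accuracies and data bounds is $1+\tau$. Here $\tau\in[0,1]$ measures how many linear-size induced matchings a graph can be made of. We do not determine its value.

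The lower bounds hide many induced matchings among the robots and tasks. Each matching stores one long string from each of two groups of robots. A third group, whose data are public, uses its budget constraints to check a probabilistically checkable proof. Full payoff is possible only if the team opens one matching, guesses the two strings stored in it, and proves that they intersect. In this way any single coordinate of a long set-disjointness instance can change the optimum by a fraction proportional to the size of a matching relative to the whole graph.

## II. RELATED WORK

Centralized algorithms for generalized assignment guarantee $1/2$ [5], [6], $1-1/e-\varepsilon$ [7], and slightly more than $1-1/e$ [8] of the optimum. The hardness results in [9], [10] concern running time. Among distributed methods, the auction of [1] guarantees $1/2$, and the branch-and-price method of [11] reaches an optimum in finite time. The first sweep of the auction in [1] is the algorithm of [6]. On instances with bounded integer data it needs only $O(n\log n)$ bits, so some constant ratios are cheap.

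Communication lower bounds are known for combinatorial auctions with rich valuations [12] and with few rounds [3], [13]. They do not cover knapsack valuations with unrestricted interaction. Nearly quadratic bounds for approximating independent sets were obtained in [14] by combining set disjointness with error-correcting codes, a combination that we also use.

The closest work concerns matchings. Ruzsa–Szemerédi (RS) graphs are edge-disjoint unions of large induced matchings [15], [16], [17]. Goel, Kapralov and Khanna [18] related them to the *one-way* communication needed for approximate matching and introduced matching covers. RS graphs and their relatives have since given both upper [19] and lower [20] bounds for streaming. For approximate matching, interaction removes this obstacle [3], [4]. Our reduction shows that budget constraints restore it for any number of rounds.

Several tools come from this literature. Lemma 2 is a variant of the geometric constructions in [15], [16], [17]. Lemma 4 follows the duality argument of [18]. Algorithm 1 uses the sampling and reweighting method of Clarkson [21], applied to matching by Assadi [22]. Products of RS graphs are also used in [23].

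## III. PROBLEM FORMULATION

There are $n_r$ robots and $n_t$ tasks, with $n=n_r+n_t$. Robot $i$ has budget $N_i$. Doing task $j$ consumes $w_{ij}>0$ of this budget and earns $a_{ij}\ge0$. MR-GAP is the program

$$\max\ \sum_{i,j}a_{ij}f_{ij}\quad\text{s.t.}\quad\sum_i f_{ij}\le1\ \ \forall j,\qquad\sum_j w_{ij}f_{ij}\le N_i\ \ \forall i,\qquad f_{ij}\in\{0,1\}.$$

Its value is OPT. With $d$ resources, $w_{ij}$ and $N_i$ are $d$-vectors and the budget constraint holds in each coordinate. A one-resource instance is *$B$-bounded* if all its data are integers at most $B$.

Initially robot $i$ knows $n_r$, $n_t$, $N_i$ and its own $a_{ij},w_{ij}$. The robots write to a shared memory, whose contents determine who writes next. Reading, local computation and shared randomness are free, and the number of rounds is unlimited. At the end each robot outputs its own tasks. A *$(1-\varepsilon)$-protocol* produces, on every instance and with probability at least $2/3$, a feasible assignment of payoff at least $(1-\varepsilon)\mathrm{OPT}$. Its *cost* is the maximum number of bits written. With a constant number of resources and $O(\log n)$-bit data, writing down the whole instance costs $O(n^2\log n)$.

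We write $[m]=\{1,\dots,m\}$. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. An instance can always be enlarged by adding tasks of payoff zero.

## IV. INSTANCE DESIGN AND COMMUNICATION ANALYSIS

We first define the combinatorial systems in which data will be hidden and state the results that we use. We then convert such systems into hard assignment instances. Finally, we construct systems for one and for two resources.

### A. Preliminary Concepts

*Definition 1:* Let $U$ be a set of robots and $V$ a set of tasks, with $L=|U|+|V|$ members in total. A *bundle* consists of one robot and $k$ tasks. A *$k$-system* with parameters $(L,t,s)$ consists of disjoint families of bundles $M_1,\dots,M_t$, called *matchings*, such that:

1. each $M_x$ has at least $s$ bundles, no two of which share a member;
2. each $M_x$ is *induced*: a bundle of the system whose members are all covered by $M_x$ belongs to $M_x$.

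Its *density* is $s/L$. A 1-system is a bipartite RS graph.

*Definition 2:* A $k$-system is *realizable with $d$ resources* if there are positive consumptions and budgets with the following properties for each robot.

1. Among the tasks in its bundles, no feasible set has more than $k$ tasks, and the feasible sets of $k$ tasks are exactly the task sets of its bundles.
2. Each of its bundles has a designated *key* task that belongs to none of its other bundles.

Every 1-system is realizable with one resource, using unit consumptions and budgets.

*Definition 3:* A family of systems is *succinct* if each system has a Boolean circuit of size $\tilde O(L)$ that maps $x$ to the indicator vector of the members covered by $M_x$.

We use four published results.

**(F1) Disjointness [24].** If two parties hold $\alpha,\beta\in\{0,1\}^m$, deciding with error at most $1/3$ whether the strings have a common 1 requires $\Omega(m)$ bits, in any number of rounds.

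**(F2) Short assignment testers ([25], building on [26]).** There is an absolute $\kappa>0$ with the following property. For every satisfiable circuit of size $S$, counting inputs, there are $\tilde O(S)$ constraints on its inputs and auxiliary Boolean variables, each involving $O(1)$ variables. Every accepted input extends to an assignment satisfying all constraints. For an input at relative Hamming distance $\delta$ from the accepted inputs, every extension violates at least a $\kappa\delta$ fraction of them.

**(F3) Codes [27].** There are binary codes of constant rate and constant relative distance with linear-size encoding circuits.

**(F4) Simulation [28].** A multitape Turing machine running for $S$ steps can be simulated by a circuit of size $O(S\log S)$.

Append to each codeword in (F3) its complement, and regard the result as a set. For an absolute $\gamma>0$ and every large $s$, this gives $\ell\ge\gamma s$ and a map $E$ from $\{0,1\}^\ell$ to subsets of $[s]$ of a common size $q$, such that

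$$|E(z)\cap E(z')|\le q-\gamma s\qquad\text{for }z\ne z'.\tag{1}$$

The next lemma puts (F2) in the form that we need, by the expander replacement of [29].

*Lemma 1:* Let $\Phi$ be a satisfiable circuit with $I$ inputs and size $\tilde O(I)$. There are an integer $1\le P\le\mathrm{polylog}\,I$ and a CNF formula $\Psi$ with $O(PI)$ variables and clauses, including $P$ *distinguished* copies of each input variable, such that:

(a) for every accepted input $y$, setting all distinguished copies according to $y$ extends to a satisfying assignment;

(b) if a truth assignment violates $v$ clauses, its distinguished variables disagree with some accepted input in at most $Cv$ places in total.

The constant $C$, the clause width and the number of occurrences of each variable have absolute bounds.

*Proof:* Take the $m$ constraints from (F2), repeating all of them equally often so that $m\ge I$. Set $P=\lceil m/I\rceil\le2m/I$, and write each constraint as $O(1)$ clauses.

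Replace each variable by a cloud with one copy for each occurrence. Add $P$ distinguished copies to the cloud of each input. On each cloud place a constant-degree graph in which every set containing at most half of the vertices has at least as many outgoing edges as vertices. Express equality along each edge by two clauses. The size bounds and (a) follow.

Suppose $v$ clauses are violated. By expansion, at most $v$ copies differ from the majority value of their cloud. The majority values therefore violate at most $2v$ original constraints. By (F2), their input part is within Hamming distance $2vI/(\kappa m)$ of an accepted input $y$. The distinguished copies disagree with $y$ in at most
$$v+P\cdot 2vI/(\kappa m)\le(1+4/\kappa)v$$
places. ■

### B. From Induced Matchings to Assignment Instances

*Theorem 1:* There are absolute constants $c_0>0$ and $B_0$ with the following property. Consider a succinct family of $k$-systems, with $k\le3$, that are realizable with $d$ resources. For each system with parameters $(L,t,s)$ and $s$ sufficiently large, there are $d$-resource instances of size $n=\tilde O(L)$ on which every $(1-\varepsilon)$-protocol with $\varepsilon\le c_0s/L$ costs
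$$\Omega(ts)-O(\log L)$$
bits. All payoffs are integers at most $B_0$, and no robot can do more than $B_0$ tasks. For $k=d=1$ the instances can be taken $B_0$-bounded.

*Proof:* Alice holds $\alpha=(\alpha_1,\dots,\alpha_t)$ and Bob holds $\beta=(\beta_1,\dots,\beta_t)$, with $\alpha_x,\beta_x\in\{0,1\}^\ell$. We build an instance whose optimum reveals whether $\alpha$ and $\beta$ have a common 1.

*The circuit.* Fix an order of $U$. Rank the robots covered by $M_x$ in this order, and let $U_x(z)$ consist of those whose ranks lie in $E(z)$.

Take two copies of $U\cup V$, called side 1 and side 2. The inputs of a circuit $\Phi$ are an index $x$, two strings $z_1,z_2\in\{0,1\}^\ell$, and one bit for each member of each side. A member is *open* if its bit is 1 and *closed* otherwise. The circuit accepts exactly when:

- $x\in[t]$, and $z_1,z_2$ have a common 1;
- on each side $\sigma$, the open robots are $U_x(z_\sigma)$ and the open tasks are those covered by $M_x$.

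There are $\Theta(L)$ inputs. Given the indicator vectors of the members of $M_x$ and of $E(z)$, one simultaneous scan produces $U_x(z)$. Succinctness, (F3) and (F4) therefore give $\Phi$ size $\tilde O(L)$. The circuit is satisfiable and does not depend on $\alpha$ or $\beta$. Let $\Psi$ and $P$ be given by Lemma 1.

*The instance.* Choose an absolute integer $\Delta$ larger than the number of occurrences of any variable, and an absolute integer $H\ge\max(C,3)$. There are three kinds of robots.

First, each variable of $\Psi$ has two *literal robots*, one for each of its literals, with budget $\Delta$. They share a *switch* task, which consumes $\Delta$ and pays $\Delta H$ to either. Each literal also has $\Delta$ tasks called *tokens*. A token consumes 1 and pays $H$ to the robot of its literal. Each use of a token specified below reserves a different one.

Second, each clause has a *clause robot* with budget 1. One token of each literal in the clause consumes 1 and pays $H$ to this robot. For literal and clause robots, the stated numbers apply to every resource.

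Third, for each side we create $P$ copies of the system, one for each distinguished copy of the input. Their robots are the *data robots*. Every member of every copy thus has its own distinguished variable. A task of the system is represented by a token of the positive literal of its variable. A data robot has the budget and consumptions of the realization, and earns 1 from each task in its bundles. It has two further options, each consuming its whole budget: a token of the negative literal of its own variable, paying $k$, and a private task, paying $k-1$.

The inputs enter only through the keys. On side 1, a bundle of $M_x$ is *retained* if its robot lies in $U_x(\alpha_x)$. On side 2, it is retained if its robot lies in $U_x(\beta_x)$. For each bundle that is not retained, change the payoff of its key to its robot from 1 to 0. By Definition 2, this does not affect retained bundles.

Every unlisted robot–task pair has payoff 0 and consumes the robot's whole budget. The instance has size $n=O(PL)$ and satisfies the stated bounds with $B_0=\Delta H$.

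*The optimum.* For a setting $o$ of the distinguished variables, let $g(o)$ be the number of closed data robots plus the maximum number of disjoint retained bundles whose members are all open. Changing one variable changes $g$ by at most 1. Put

$$F_0=2\Delta H\cdot\#\text{variables}+H\cdot\#\text{clauses}+2P|U|(k-1).$$

Identifying an accepted input $y$ with the setting in which all copies follow $y$, we claim that

$$\mathrm{OPT}=F_0+\max_{y\text{ accepted}}g(y).\tag{2}$$

Take a feasible assignment and remove its pairs of payoff zero. If a switch is unassigned, give it to one of its literal robots and release that robot's tokens. Then give each literal robot without a switch all of its tokens. Neither step lowers the payoff, since a switch pays $\Delta H$ and no token pays more than $H$.

Declare a literal true when its robot holds the switch. Clause and data robots now hold only tokens of true literals. Suppose this truth assignment violates $v$ clauses and has distinguished part $o$. The robots of the violated clauses earn nothing. A data robot earns at most $k$, and it earns $k$ only if it is closed or holds a retained bundle of open tasks. The total payoff is therefore at most $F_0-Hv+g(o)$. By Lemma 1(b), $g(o)\le g(y)+Cv$ for some accepted $y$. Since $H\ge C$, this proves the upper bound in (2).

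Conversely, extend an accepted $y$ to a satisfying assignment, and assign the switches and the tokens of false literals accordingly. Each clause robot takes a token of a true literal. Closed data robots take their negative tokens. Open data robots take a largest family of disjoint retained open bundles, and the remaining ones take their private tasks. The payoff is $F_0+g(y)$, which proves (2).

*The gap.* Let the accepted input $y$ contain $x,z_1,z_2$. Since $M_x$ is induced, all open bundles belong to $M_x$. Hence

$$g(y)=P\big(2|U|-2q+|E(z_1)\cap E(\alpha_x)|+|E(z_2)\cap E(\beta_x)|\big).$$

If $\alpha_x$ and $\beta_x$ have a common 1 for some $x$, choosing $z_1=\alpha_x$ and $z_2=\beta_x$ gives $\mathrm{OPT}=F_0+2P|U|$. Otherwise every accepted input has $z_1\ne\alpha_x$ or $z_2\ne\beta_x$, and (1) gives

$$\mathrm{OPT}\le F_0+2P|U|-\gamma Ps.$$

Since $F_0+2P|U|=O(PL)$, the payoff of a $(1-\varepsilon)$-approximate assignment distinguishes these cases whenever $\varepsilon\le c_0s/L$, for a small absolute $c_0$.

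Bob simulates the data robots of side 2, and Alice simulates all other robots. After the protocol, Bob sends the total payoff of his robots in $O(\log L)$ bits. They have then solved disjointness on $t\ell\ge\gamma ts$ coordinates, and (F1) completes the proof. ■

### C. One Resource

Both constructions below use the identity

$$\langle x,x-x'\rangle=\tfrac12\|x-x'\|^2\qquad\text{when }\|x\|=\|x'\|.\tag{3}$$

*Lemma 2:* For even $m\ge2$ and integers $W\ge16$, there is a succinct family of 1-systems with

$$(mW)^m\le L\le4(mW)^m,\qquad t\ge\frac{(W/8)^m}{mW^2},\qquad s\ge\frac{(mW)^m}{4W^2}.$$

In particular, the density is at least $1/(16W^2)$.

*Proof:* At least $W^m/(mW^2)$ vectors of $[W]^m$ have the same norm. An integer vector of squared norm below $m$ has $\ell_1$-norm below $m$, so there are at most $2^m\binom{2m}{m}\le8^m$ such vectors. Greedy selection gives a set $X$ of at least $(W/8)^m/(mW^2)$ vectors of equal norm with pairwise squared distances at least $m$.

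Let $U=[mW]^m$, and let $V$ be a separate copy of $[(m+1)W]^m$. Then $L\le(1+e)|U|$. Set $K=2mW^2$ and divide $\mathbb Z_K$ into $4W^2$ intervals of $m/2$ residues each. For $x\in X$, choose an interval $I_x$ that contains $\langle x,u\rangle\bmod K$ for at least $|U|/(4W^2)$ robots $u$. Define

$$M_x=\{(u,u+x):u\in U,\ \langle x,u\rangle\bmod K\in I_x\}.$$

These are disjoint matchings. Suppose that $M_x$ covers both ends of an edge $(u,u+x')$ with $x'\ne x$. Then $u+x'=\tilde u+x$, where both $\langle x,u\rangle$ and $\langle x,\tilde u\rangle$ lie in $I_x$ modulo $K$. Their difference is thus congruent to an integer of absolute value less than $m/2$. By (3), this difference equals $\|x-x'\|^2/2$, which lies in $[m/2,K/4]$. This is a contradiction, so $M_x$ is induced.

A circuit looks up the vector $x$ and the interval $I_x$ in a table of $\tilde O(L)$ bits. It then tests each member with $\mathrm{polylog}\,L$ gates. ■

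Fix $\varepsilon_0=2^{-14}c_0$.

*Theorem 2:* On $B_0$-bounded instances of MR-GAP:

(a) every $(1-\varepsilon_0)$-protocol costs $n^{1+\Omega(1/\log\log n)}$ bits;

(b) for each fixed $b>0$, every $(1-(\log n)^{-b})$-protocol costs at least $n^{2-2/(b+2)-o(1)}$ bits.

Consequently, for no $\delta>0$ is there a family of $(1-\varepsilon)$-protocols of cost $n^{2-\delta}\,\mathrm{poly}(1/\varepsilon)$.

*Proof:* For the accuracy $\varepsilon$ in (a) or (b), set $W=\lfloor\sqrt{c_0/(16\varepsilon)}\rfloor$. For large $n$ we have $16\le W\le\mathrm{polylog}\,n$, and the systems of Lemma 2 satisfy $\varepsilon\le c_0s/L$.

Choose the largest even $m$ for which the size bound in Theorem 1 is at most $n$. Then $m\le\log n$. Increasing $m$ by 2 multiplies $L$ by $O(m^2W^2)$, so $(mW)^m\ge n/\mathrm{polylog}\,n$. It follows that

$$ts\ge\frac{(W/8)^m(mW)^m}{4mW^4}\ge\frac{n^{1+\theta}}{\mathrm{polylog}\,n},\qquad\theta=\frac{\log(W/8)}{\log(W\log n)}.$$

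In (a), $\theta=\Omega(1/\log\log n)$. In (b), $W=\Theta((\log n)^{b/2})$, so $\theta=b/(b+2)-o(1)$. Theorem 1 gives both bounds. For the last statement, choose $b$ with $2/(b+2)<\delta$. ■

### D. Two Resources

Lemma 2 loses density because each matching uses only one interval of residues. We now use all residues at once. A small RS graph encodes the residue at each end of an edge, and two resource constraints force a robot to use the two encodings consistently.

*Lemma 3:* There is a succinct family of 3-systems, one for each large integer $m$, with density at least $2^{-14}$ and

$$L=2^{m^2+O(m\log m)},\qquad t\ge2^{m^2-O(m)}.$$

They are realizable with two resources, using integers of $O(\log L)$ bits.

*Proof:* Set $W=2^m$ and $K=mW^2$. Apply Lemma 2 with its second parameter equal to 16 and its dimension $O(\log K)$. This gives an inner 1-system with $K$ matchings $\Gamma_c$, indexed by $c\in\mathbb Z_K$. Call its parts $Y$ and $Z$. It has $L_0=2^{O(m\log m)}$ members and density at least $2^{-12}$.

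Let $X\subseteq[W]^m$ be a set of at least $W^m/K$ vectors of equal norm. Put $Q=[mW]^m$ and $Q'=[(m+1)W]^m$. The robots are $Q\times Y$. There are three disjoint types of tasks, indexed by $Q\times Z$, $Q'\times Y$ and $Q'\times Z$.

For $x\in X$, the matching $M_x$ has one bundle for each $u\in Q$ and each $(y,z)\in\Gamma_{\langle x,u\rangle}$:

$$\text{robot }(u,y),\qquad\text{tasks }(u,z)_1,\quad(u+x,y)_2,\quad(u+x,z)_3.\tag{4}$$

For fixed $x$ these bundles are disjoint, and a bundle determines $x$. We have $L=(|Q|+|Q'|)L_0\le4|Q|L_0$ and $s\ge2^{-12}|Q|L_0$, which gives the stated parameters.

To prove that $M_x$ is induced, suppose that it covers the bundle of $M_{x'}$ given by $u$ and $(y,z)\in\Gamma_c$. Since it covers the robot and the first task, $\Gamma_{\langle x,u\rangle}$ covers $y$ and $z$. The inner matchings are induced, so $c\equiv\langle x,u\rangle\pmod K$. The same argument for the other two tasks gives $c\equiv\langle x,u+x'-x\rangle\pmod K$. By (3), $K$ divides $\|x-x'\|^2/2$. This number is less than $K$, so $x=x'$.

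For succinctness, look up the vector $x$ in a table. At each point of $Q$ and of $Q'$, compute the relevant residue and apply one copy of the inner circuit. A point $r\in Q'$ with $r-x\notin Q$ contributes no members. The total size is $\tilde O(L)$.

It remains to realize the system. Fix a robot $(u,y)$. It has at most one bundle for each $x$. Each of its tasks of type 2 or 3 therefore lies in just one of its bundles, and the type-2 task can serve as the key. Number its bundles by integers $h\le t$, identify $Z$ with $[|Z|]$, and put $\Lambda=3(t+1)|Z|+1$. Give the three tasks in bundle number $h$, written as in (4), the respective labels

$$\Lambda+z,\qquad2\Lambda+h|Z|,\qquad-3\Lambda-z-h|Z|.$$

These labels are well defined, because the first does not depend on $h$.

If three labels sum to zero, their displayed multiples of $\Lambda$ must cancel, since the remaining terms total less than $\Lambda$ in absolute value. This forces one task of each type. The remaining equation is $z_1+h_2|Z|=z_3+h_3|Z|$, which gives $z_1=z_3$ and $h_2=h_3$. Thus three labels sum to zero exactly when their tasks form a bundle.

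Let a task with label $\lambda$ consume $(4\Lambda+\lambda,\,4\Lambda-\lambda)$, which is positive in both coordinates. Give the robot budget $(12\Lambda,12\Lambda)$. Adding the two constraints shows that at most three tasks fit. Three tasks fit exactly when their labels sum to zero. ■

*Theorem 3:* For MR-GAP with two resources, every $(1-\varepsilon_0)$-protocol costs at least

$$n^2\big/2^{O(\sqrt{\log n}\,\log\log n)}$$

bits. This holds with integer payoffs at most $B_0$, with $O(\log n)$-bit consumptions and budgets, and with at most $B_0$ tasks in any feasible set of a robot.

*Proof:* Apply Theorem 1 to Lemma 3, with the largest $m$ for which the size bound is at most $n$. Then $m=\Theta(\sqrt{\log n})$ and $\log n=m^2+O(m\log m)$, while $ts\ge2^{2m^2-O(m)}$. ■

In these hard instances all consumptions and budgets can be public. Only payoffs equal to 0 or 1 are private. The proof also counts only the communication between two groups of robots. Hence, in a message-passing network that joins these groups by one link, the bounds of Theorems 2 and 3 apply to that link alone.

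## V. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

We now show that, for bounded one-resource instances at fixed accuracy, RS graphs determine the communication exponent. The robots first discard unneeded robots and tasks. They then publish a sparse set of robot–task pairs and optimize over it.

### A. Preliminary Concepts

*Definition 4:* Let $T(L,\rho)$ be the largest number of matchings in a 1-system with at most $L$ members and at least $\rho L$ edges in each matching. Set $T(L,\rho)=1$ if no such system exists. Define

$$\tau=\sup_{0<\rho\le1/4}\ \limsup_{L\to\infty}\frac{\log T(L,\rho)}{\log L}.$$

Counting edges shows that $0\le\tau\le1$.

A *rectangle* in a complete bipartite graph is the set of all edges between a subset of one part and a subset of the other. For a distribution $\mu$ on rectangles, let $\mu(e)$ be the probability that the rectangle contains the edge $e$.

*Lemma 4:* Let $\mathcal F$ be a nonempty family of rectangles on at most $L$ vertices. Put $s=\lceil\rho L\rceil$ and $D=8(2T(L,\rho/2)+1)$. There is a distribution $\mu$ on $\mathcal F$ such that every matching of $s$ edges inside a rectangle of $\mathcal F$ has at least $s/8$ edges with $\mu(e)\ge1/D$.

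*Proof:* Consider all pairs $(F,M)$ in which $M$ is a matching of $s$ edges inside $F\in\mathcal F$. We may assume that such pairs exist. Put $t=D/8$ and

$$\varphi(\mu,M)=\frac1s\sum_{e\in M}\min\{1,t\mu(e)\}.$$

Let $\nu$ be any distribution on these pairs, and let $\mu$ be its marginal on rectangles. We claim that $\mathbb E_\nu\,\varphi(\mu,M)>1/4$.

Suppose not. Draw $t$ pairs $(F_i,M_i)$ independently from $\nu$, and delete from $M_i$ every edge that lies in some $F_j$ with $j\ne i$. By the union bound, the expected number of deletions is at most $ts/4$. In some outcome, therefore, at least $t/2$ matchings keep at least $s/2$ edges each. These matchings are disjoint and are induced in their union, because no remaining edge of one lies in the rectangle of another. This contradicts $t/2>T(L,\rho/2)$.

The expectation is continuous and concave in $\mu$ and linear in $\nu$. The minimax theorem thus gives a single $\mu$ with $\varphi(\mu,M)\ge1/4$ for all pairs. Edges with $\mu(e)<1/D$ contribute at most $1/8$ to $\varphi$, so there are at least $s/8$ other edges. ■

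### B. Publishing a Sparse Subgraph

Let $G$ be a nonempty bipartite graph on at most $L$ vertices. Each edge is held by one of at most $L$ robots. Take $s$ and $D$ as in Lemma 4.

**Algorithm 1** Sampling and Reweighting

1. Give every edge $e$ of $G$ weight $\omega_e=1$.
2. **Repeat** $r=\lceil32\log L\rceil+1$ times:
   - (i) Each robot writes the total weight of its edges. Let $\bar\omega$ be the sum.
   - (ii) Each edge is published independently with probability $\min\{1,96LD\,\omega_e/\bar\omega\}$.
   - (iii) Let $\mathcal F$ consist of all rectangles that contain no edge published so far. By a fixed rule, all robots choose the same distribution $\mu$ from Lemma 4.
   - (iv) Each robot doubles the weights of its edges with $\mu(e)\ge1/D$.

*Lemma 5:* Algorithm 1 writes $O(LD\log^2L)$ bits in expectation. With probability $1-o(1)$ as $L\to\infty$, every rectangle that contains a matching of $s$ edges of $G$ contains a published edge.

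*Proof:* Weights have $O(\log L)$ bits, and each iteration publishes at most $96LD$ edges in expectation. This gives the cost.

In one iteration, a rectangle of weight above $\bar\omega/(32D)$ is missed with probability at most $e^{-3L}$. There are at most $2^L$ rectangles. With probability $1-o(1)$, therefore, in every iteration each rectangle in $\mathcal F$ has weight at most $\bar\omega/(32D)$. In that event the edges to be doubled have total weight at most

$$D\sum_e\omega_e\mu(e)\le\bar\omega/32.$$

The final total weight is then at most $L^2(33/32)^r\le L^22^{r/16}$.

Suppose that a matching of $s$ edges of $G$ lies in a rectangle with no published edge at the end. This rectangle belongs to $\mathcal F$ in every iteration. By Lemma 4, each iteration doubles at least one eighth of the edges of the matching. Some edge thus reaches weight $2^{r/8}>L^22^{r/16}$, a contradiction. ■

### C. Performance Analysis

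The error from Algorithm 1 will be proportional to the size of the graph. We first make this size proportional to OPT.

*Lemma 6:* Fix $B$ and $\varepsilon>0$. On a $B$-bounded instance, $O(n\log n)$ bits suffice to select $O(\mathrm{OPT})$ robots and tasks on which the optimum is at least $(1-\varepsilon)\mathrm{OPT}$.

*Proof:* Call a pair *useful* if $a_{ij}>0$ and $w_{ij}\le N_i$. Speaking in turn, the robots build a maximal matching of useful pairs. It has at most OPT pairs. Call its members the *core*. Every useful pair has a core member.

Put $h=B+\lceil2B^2/\varepsilon\rceil$. In turn, each class $(i,w,a)$, with $i$ a core robot and $w,a\in[B]$, claims as many unclaimed non-core tasks with $(w_{ij},a_{ij})=(w,a)$ as possible, up to $h$. Next, each non-core robot $i$ joins one class $(j,a)$, if possible, such that $j$ is a core task, $(i,j)$ is useful, $a_{ij}=a$, and the class has fewer than $h$ robots. Keep the core and the members of all classes. The size and communication bounds follow.

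Fix an optimal assignment of useful pairs. It uses at most OPT tasks and at most OPT robots.

If it assigns a discarded task to robot $i$, the corresponding class $(i,w,a)$ has $h$ tasks. At most $B$ assigned pairs correspond to this class. If at least $B$ tasks of the class are unused, substitute them for the discarded tasks. Otherwise drop the discarded tasks. The classes are disjoint, so the latter case occurs at most $\mathrm{OPT}/(h-B)$ times, and each occurrence loses at most $B^2$.

If it assigns task $j$ to a discarded robot, the corresponding class $(j,a)$ has $h$ robots. Give $j$ to an unused one if there is one, and drop $j$ otherwise. The latter case occurs at most $\mathrm{OPT}/h$ times, and each occurrence loses at most $B$.

The resulting assignment is feasible and loses at most $2B^2\,\mathrm{OPT}/(h-B)\le\varepsilon\,\mathrm{OPT}$. ■

*Theorem 4:* For every $\eta>0$:

(a) for all fixed $B$ and $\varepsilon>0$, there is a $(1-\varepsilon)$-protocol for $B$-bounded instances of cost $O(n^{1+\tau+\eta})$;

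(b) there is a fixed $\varepsilon>0$ such that every $(1-\varepsilon)$-protocol for $B_0$-bounded instances costs at least $n^{1+\tau-\eta}$ for infinitely many $n$.

*Proof:* (a) Apply Lemma 6 with accuracy $\varepsilon/2$, leaving $n'=O(\mathrm{OPT})$ robots and tasks. If $n'$ is below a suitable constant, publish the remaining instance.

Otherwise, the robots publish their budgets. Create a *slot* $(i,w,c)$ for each robot $i$ and all $w,c\in[B]$. For each $a\in[B]$, let $G_a$ join this slot to the tasks $j$ with $w_{ij}=w$ and $a_{ij}=a$. Run Algorithm 1 on every nonempty $G_a$, with $L=B^2n'$ and a constant $\rho$ chosen below. All robots then compute the same best feasible assignment among the published pairs.

Assume the conclusion of Lemma 5 for every run. Represent an optimal assignment of the remaining instance by a matching $M^*$ between slots and tasks, and let $S$ be its set of slots. Every matching that uses only slots in $S$ respects all budgets.

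Let $M$ be a maximum-payoff matching of published edges on $S$. By bipartite matching duality, there are integers $y_u,p_j\in\{0,\dots,B\}$, for $u\in S$ and all tasks $j$, whose sum is the payoff of $M$ and which satisfy $y_u+p_j\ge a$ on every published edge $(u,j)$ of $G_a$ with $u\in S$.

For each triple $(a,y,p)$ with $y+p<a$, the rectangle

$$\{u\in S:y_u=y\}\times\{j:p_j=p\}$$

contains no published edge of $G_a$. It therefore contains fewer than $\rho L$ edges of $M^*$ with payoff $a$. There are at most $B^3$ such triples, and each edge pays at most $B$. All other edges of $M^*$ satisfy the dual inequalities. Thus

$$\mathrm{payoff}(M^*)\le\mathrm{payoff}(M)+B^4\rho L.$$

Since $L=O(\mathrm{OPT})$, a small constant $\rho=\rho(B,\varepsilon)$ makes the last term at most $\varepsilon\,\mathrm{OPT}/2$.

By Definition 4, $D=O(L^{\tau+\eta/2})$, so the expected cost is $O(n^{1+\tau+\eta})$. Stopping at ten times this bound adds at most $1/10$ to the failure probability.

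(b) Choose a fixed $\rho$ for which, for infinitely many $L$, there is a 1-system with $L$ members, density at least $\rho$, and $t\ge L^{\tau-\eta/2}$ matchings. Such a system need not be succinct, so we take its square. The robots are $U^2$, the tasks are $V^2$, and the matchings are

$$M_{x,x'}=\{((u,u'),(v,v')):(u,v)\in M_x,\ (u',v')\in M_{x'}\}.$$

They are disjoint and induced, as one checks in each coordinate. The square has between $L^2/2$ and $L^2$ members, $t^2$ matchings, and density at least $\rho^2$.

The indicator vectors of all original matchings form a table of $tL\le L^2/\rho$ bits. Two lookups in this table, followed by one AND gate per member, give the indicator vector of $M_{x,x'}$. The squares are therefore succinct.

Theorem 1 with $\varepsilon=c_0\rho^2$ gives instances of size $n=\tilde O(L^2)$ that require $\Omega(t^2L^2)=\Omega(L^{2(1+\tau-\eta/2)})$ bits. For large $L$ this exceeds $n^{1+\tau-\eta}$. ■

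## VI. SUMMARY

We showed that the nearly linear communication of auctions for linear assignment does not extend to near-optimal generalized assignment, whatever the number of rounds or the computing power of the robots. With one resource, every approximation scheme whose cost is polynomial in $1/\varepsilon$ has exponent at least 2 in the number of robots and tasks. With two resources, a fixed accuracy already requires nearly all of the quadratic cost of centralization. For bounded one-resource instances at fixed accuracy, a sampling protocol and a matching lower bound identify the worst-case exponent as $1+\tau$.

The constant $\varepsilon_0$ is small, and we have not estimated it. The protocol of Theorem 4 is efficient in communication but not in local computation. We leave open the best approximation ratio attainable with nearly linear communication.

## REFERENCES

[1] L. Luo, N. Chakraborty, and K. Sycara, "Distributed algorithm design for multi-robot generalized task assignment problem," in *Proc. IROS*, 2013.

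[2] D. P. Bertsekas, "The auction algorithm: A distributed relaxation method for the assignment problem," *Annals of Operations Research*, vol. 14, 1988.

[3] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," in *Proc. STOC*, 2014.

[4] Q. C. Liu, Y. Ke, and S. Khuller, "Scalable auction algorithms for bipartite maximum matching problems," arXiv:2307.08979, 2023.

[5] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, vol. 62, 1993.

[6] R. Cohen, L. Katzir, and D. Raz, "An efficient approximation for the generalized assignment problem," *Information Processing Letters*, vol. 100, 2006.

[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum general assignment problems," in *Proc. SODA*, 2006.

[8] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of 1−1/e," in *Proc. FOCS*, 2006.

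[9] D. Chakrabarty and G. Goel, "On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP," *SIAM J. Computing*, vol. 39, 2010.

[10] V. Viswanathan, "Improved hardness results for Nash social welfare, budgeted allocation and GAP via the unique games conjecture," arXiv:2605.27098, 2026.

[11] A. Testa and G. Notarstefano, "Generalized assignment for multi-robot systems via distributed branch-and-price," arXiv:2004.11857, 2020.

[12] N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices," *J. Economic Theory*, vol. 129, 2006.

[13] S. Assadi, "Combinatorial auctions do need modest interaction," in *Proc. EC*, 2017.

[14] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz, "Hardness of distributed optimization," in *Proc. PODC*, 2019.

[15] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

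[16] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. STOC*, 2002.

[17] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. STOC*, 2012.

[18] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. SODA*, 2012.

[19] S. Assadi, S. Behnezhad, S. Khanna, and H. Li, "On regularity lemma and barriers in streaming and dynamic matching," in *Proc. STOC*, 2023.

[20] S. Assadi, M. Jiang, and M. Xiang, "Semi-streaming matching in a single pass II: Greedy is optimal," arXiv:2607.14656, 2026.

[21] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[22] S. Assadi, "A simple (1−ε)-approximation semi-streaming algorithm for maximum (weight) matching," in *Proc. SOSA*, 2024.

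[23] K. Pratt, "A note on ordered Ruzsa–Szemerédi graphs," arXiv:2502.02455, 2025.

[24] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Mathematics*, vol. 5, 1992.

[25] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[26] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Computing*, vol. 38, 2008.

[27] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Information Theory*, vol. 42, 1996.

[28] N. Pippenger and M. J. Fischer, "Relations among complexity measures," *J. ACM*, vol. 26, 1979.

[29] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Computer and System Sciences*, vol. 43, 1991.
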